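# Inter-Subnet Belief Updating without Coordination in Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiply sectioned Bayesian network (MSBN), a subnet receives the belief of a neighbor through several linkages. Xiang (1995) coordinated the linkages by a minimum weight tour of their host cliques, and later (2000) replaced the tour by one inward propagation. Both methods end with an outward propagation over the entire junction tree.

We show that no coordination is needed. With $n$ cliques and $m$ linkages, $n-m$ local messages complete the update. For arbitrary direction-dependent link weights, a linear-time algorithm selects these messages so that no correct scheme is cheaper, whatever its messages contain.

We then treat the MSBN as a whole. We determine the minimum number of messages needed for global consistency, and the minimum number of bits, including its leading constant, for every placement of the cliques on processors.

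## 1 Introduction

An MSBN [2] represents a large domain by interrelated Bayesian subnets, which may belong to different agents [3]. Each subnet is compiled into a junction tree (JT). Adjacent subnets exchange belief through small tables on subsets of their interface, called *linkages*. The operation `UpdateBelief` combines these tables in the receiving JT.

The original operation [2] propagates over the whole JT after each linkage. Xiang [1] showed that it suffices to carry belief from each linkage host to the next, and found the best order as a minimum weight open tour. His main result is that the resulting operation, `UpdateBelief3`, is correct and minimizes this coordination. The optimum is taken over tours, with equal weights in the two directions of a link.

Later work reduced the cost further. Xiang [4] redefined the linkage tables so that one inward and one outward propagation suffice. Xiang and Jensen [5] used separate structures for each direction of communication. Jin and Wu [6] delayed the processing of messages and propagated over parts of a JT. We know of no lower bound in this line of work that covers arbitrary message schemes. Outside it, Jensen and Jensen [7] argued that local methods must contain a triangulation. Langberg et al. [8] bounded the rounds needed to compute one marginal on a network, up to polylogarithmic factors, for worst-case placements of sparse models.

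This paper determines the exact optimum. Under the hypotheses of [1], the coordination can be dropped, along with part of the final propagation. What remains is optimal among all message schemes and for all weights (Theorem 14).

Section 2 fixes the setting. Section 3 proves that each host is already correct after absorbing its own linkage. Section 4 defines the new operation, and Section 5 proves its optimality. Section 6 gives matching upper and lower bounds for the entire MSBN. Section 7 compares the operations.

## 2 Overview of Linked Junction Forests

Each variable has finitely many states, among them $0$ and $1$. We write $\sigma(S)$ for the number of configurations of a set $S$ of variables, and $P_S$ for the marginal of a distribution $P$ on $S$. Division by zero gives zero.

A JT is a tree of variable sets, called *cliques*, in which the cliques containing any given variable form a subtree. The *sepset* of a link is the intersection of its ends. We assume that sepsets are nonempty. An *arc* is a link with a direction. The *graph* $G$ of a JT joins two variables when they share a clique. A distribution *factorizes* on a JT if it is a product of nonnegative clique tables.

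We use the following standard facts [9, 10].

- Every path in $G$ from a clique $U$ to a clique $C$ meets each clique and each sepset between $U$ and $C$ in the JT.
- A factorizing distribution equals the product of its clique marginals divided by the product of its sepset marginals. One inward and one outward propagation compute these marginals.
- The variables have an *elimination order*, in which each variable and its later neighbors lie in a common clique.

A *linked junction forest* (LJF) has one JT for each subnet. The subnets form a *hypertree*, in which the subnets containing any given variable form a subtree. Two adjacent subnets share a nonempty set $I$, their *d-sepset*. The following construction is from [1].

**Definition 1 (linkage tree)** *Given a JT $T$ and a d-sepset $I$, apply rule (1) as long as possible. The result is the* **host tree**. *Then apply rules (2) and (3) as long as possible. The result is the* **linkage tree**.

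1. *Delete a leaf $C$ if $C\cap I$ is contained in its neighbor.*
2. *Delete a variable outside $I$ that occurs in only one clique.*
3. *Merge a clique into an adjacent clique that contains it.*

*The nodes $L_1,\dots,L_m$ of the linkage tree are the* **linkages**. *Each $L_i$ has a* **host** *$U_i\supseteq L_i$ in the host tree.*

As in [1], the linkages are required to contain exactly the variables of $I$, and the two adjacent JTs have the same linkages. The task solved by all three operations in [1] is the following.

**Problem Statement 2** *A distribution $P$ factorizes on a JT $T$ of $n$ cliques, and each clique $C$ holds $P_C$. A distribution $Q$ on $I$ factorizes on the linkage tree and vanishes wherever $P_I$ does. Each host $U_i$ receives $Q_{L_i}$. Bring $T$ to an internally consistent representation of*
$$P'=P\,Q/P_I .$$

In the notation of [1], $P=B(T^a)$ and $Q=B(I^b)$.

Two elementary steps are available. `AbsorbThroughLinkage` multiplies the table of $U_i$ by $Q_{L_i}/P_{L_i}$. A *pass* along an arc $D\to C$ marginalizes the table of $D$ onto the sepset, multiplies the table of $C$ by the ratio of this marginal to the stored sepset table, and stores the marginal.

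## 3 Insight into Absorption through Linkages

The existence of a linkage tree strongly restricts $T$. The next lemma expresses this restriction, which is a form of the collapsibility condition of Asmussen and Edwards [11].

**Lemma 3** *There are $m-1$ links of $T$, with sepsets inside $I$, whose removal leaves subtrees $T_1,\dots,T_m$ with variable sets $V_1,\dots,V_m$ such that $V_i\cap I=L_i$ and $U_i\in T_i$. Each variable outside $I$ belongs to just one $V_i$.*

Proof: View rules (1) and (3) as contractions of a link. Throughout Definition 1, the current tree is a JT with two properties:

- Each node $X$ stands for a subtree of $T$ whose variables meet $I$ in $X\cap I$.
- Each remaining link has its original sepset.

The first is preserved because $C\cap I\subseteq D$ whenever $C$ is contracted into $D$. Rules (1) and (2) clearly preserve the second. Under rule (3), any other neighbor $E$ of $C$ satisfies $E\cap D=E\cap C$, since $C\subseteq D$ and $C$ lies between $E$ and $D$.

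Take the links and subtrees that remain at the end. Their sepsets lie in $I$, so no variable outside $I$ occurs in two subtrees. No linkage is contained in another, for it would then be contained in a neighbor and rule (3) would apply. If $U_i\in T_j$, then $L_i\subseteq V_j\cap I=L_j$, and hence $i=j$. □

We call the $T_i$ *blocks*. Summing out $V_i\setminus I$ separately in each block shows that $P_I$ factorizes on the linkage tree. The same argument in the sending JT justifies the assumption on $Q$. It follows that $P'$ factorizes on $T$, so it is enough to compute its clique marginals.

We next describe where the influence of $I$ enters a clique, and where it comes from.

**Definition 4** *The* **gate** *$\Gamma(C)$ of a clique $C$ is the set of $v\in C$ such that some path in $G$ from $I$ to $v$ meets $C$ only in $v$. The* **origin** *$N(C)$ is the set of $z\in I$ such that some path from $z$ to $C$ meets $I$ only in $z$. Paths of one vertex are allowed. An arc $D\to C$ is* **admissible** *if $\Gamma(C)\subseteq D$.*

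**Lemma 5**

(a) *If $C\in T_i$, then $N(C)\subseteq L_i$.*

(b) *$\Gamma(U_i)=L_i$.*

(c) *If $N(C)\subseteq U$ for a clique $U\ne C$, then the last arc on the path from $U$ to $C$ is admissible.*

(d) *Let $D\to C$ be admissible. If $\Gamma(D)\subseteq C$, then $\Gamma(C)=\Gamma(D)$. Otherwise $\Gamma(C)=C\cap D$, and some path in $G$ from $I$ to $D$ avoids $C$.*

Proof: (a) By Lemma 3, all neighbors of a variable in $V_i\setminus I$ lie in $V_i$. Following the path for $z\in N(C)$ backwards from $C$ gives $z\in V_i\cap I$.

For (b) and (c), take a path witnessing $v\in\Gamma(C)$ and start it at its last vertex $z$ in $I$. Then $z\in N(C)$. If $C=U_i$, then $z\in L_i\subseteq C$ by (a), so $v=z\in L_i$. The inclusion $L_i\subseteq\Gamma(U_i)$ is immediate. In (c), we have $z\in U$, so the path meets the sepset of the last arc. It can do so only at $v$.

(d) Suppose $\Gamma(D)\subseteq C$. On any path from $I$, the first vertex in $C\cup D$ lies in $\Gamma(C)\cup\Gamma(D)\subseteq C\cap D$. The path therefore first meets $C$ and $D$ at the same vertex, and the gates are equal.

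Otherwise take $y\in\Gamma(D)\setminus C$ and a path witnessing it. This path avoids $C$, since its first vertex in $C$ would lie in $\Gamma(C)\subseteq D$ and differ from $y$. One more edge extends it to any variable of $C\cap D$. Hence $\Gamma(C)=C\cap D$. □

**Theorem 6** *If $\Gamma(C)\subseteq S\subseteq C$, then $P'_C=P_C\,P'_S/P_S$. In particular,*
$$P'_{U_i}=P_{U_i}\,Q_{L_i}/P_{L_i}\qquad(i=1,\dots,m).$$

Proof: Let $A$ be the set of variables reachable from $I$ by paths avoiding $C$. Then $I\subseteq A\cup\Gamma(C)$, and every clique meeting $A$ lies in $A\cup\Gamma(C)$. Thus $P=\phi_1\phi_2$, where $\phi_1$ is a nonnegative function of $A\cup\Gamma(C)$ and $\phi_2$ does not involve $A$.

Let $\bar\phi_2$ be the sum of $\phi_2$ over the variables outside $A\cup C$. Then
$$P_C=\bar\phi_2\sum_A\phi_1,\qquad P'_C=\bar\phi_2\sum_A\phi_1\,Q/P_I .$$
Both sums are functions of $\Gamma(C)$, and the second vanishes where the first does. So $P'_C=tP_C$ for a function $t$ of $\Gamma(C)$. Marginalizing gives $P'_S=tP_S$, which proves the first claim. The second follows from Lemma 5(b) and $P'_I=Q$. □

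## 4 UpdateBelief without Coordination

By Theorem 6, a host needs nothing from the other hosts, and any other clique needs only one admissible pass from an updated neighbor.

**Definition 7 (feeding forest)** *A* **feeding forest** *is a set of admissible arcs with exactly one arc into each non-host, no arc into a host, and no link used in both directions.*

Since $T$ is a tree, following these arcs backwards from any clique leads to a host. A feeding forest always exists: direct each block away from its host, and apply Lemma 5(a) and (c). We call this one the *block forest*.

**Operation 8 (UpdateBelief4)** *Fix a feeding forest. Perform* `AbsorbThroughLinkage` *at all hosts, in any order or in parallel. Then make one pass along each arc of the forest, after its tail has been updated. Reset the table of each of the $m-1$ unused sepsets to the marginal of either end.*

**Corollary 9** `UpdateBelief4` *solves Problem 2 with $n-m$ passes.*

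Proof: By Theorem 6 and induction along the forest, each clique $C$ ends with $P'_C$. Each sepset then holds its marginal of $P'$. Since $P'$ factorizes on $T$, these tables represent $P'$. □

The resets carry no information between cliques. For the block forest, the new tables are marginals of the linkage tables.

For example, let $I=\{z_1,z_2,z_3,z_4\}$, and let $T$ be the chain
$$U_1=\{z_1,z_2,x\},\quad C_1=\{z_2,x,y\},\quad C_2=\{z_2,u\},\quad U_2=\{z_2,z_3\},\quad U_3=\{z_3,z_4\}.$$
Both `UpdateBelief3` and the operation of [4] make eight passes. `UpdateBelief4` makes two. Since $\Gamma(C_1)=\{z_2,x\}$, the clique $C_1$ must be fed by $U_1$. Since $\Gamma(C_2)=\{z_2\}$, the clique $C_2$ may be fed from either side. We optimize such choices next.

## 5 Optimization over All Message Schemes

We allow competing methods to send messages of any content and size. A *scheme* is a fixed finite sequence of arcs. At each step, the tail sends to the head an arbitrary function of its initial data and of the messages it has received. The initial data of $C$ are $P_C$, together with $Q_{L_i}$ if $C=U_i$. A scheme is *correct* if each $C$ can finally determine $P'_C$ on every strictly positive instance of Problem 2.

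**Problem Statement 10** *Each message along $D\to C$ costs $w(D,C)\ge0$, which may differ from $w(C,D)$. Find a correct scheme of minimum cost.*

Let $\chi_v$ equal $1$ when $v$ is in state $1$, equal $-1$ in state $0$, and equal $0$ otherwise. The next proof forces variables into a common state, a device also used in [7].

**Lemma 11** *In a correct scheme, every clique $C$ can be reached along arcs of the scheme from a host $U_i$ with $N(C)\subseteq L_i$.*

Proof: Put $N=N(C)$, which is nonempty because $G$ is connected. Let $Q^0$ be uniform on $I$, and let
$$Q^1=Q^0\Big(1+\tfrac12\prod_{z\in N}\chi_z\Big).$$
Both factorize on the linkage tree, by Lemma 5(a). They have the same marginal on every linkage that does not contain $N$. It suffices to find a positive $P$ for which they give different values of $P'_C$. The two instances then differ only at hosts with $N\subseteq L_i$, so $C$ must be reachable from one of these.

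If $C\subseteq I$, then $N=C$ and any positive $P$ will do. Otherwise take $x\in C\setminus I$, and let $K$ be its component in $G-I$. Since $C\setminus I\subseteq K$, every $z\in N$ has a neighbor in $K$. Let $P$ be proportional to the product of the following indicators:

- $[u=v]$ for each edge $uv$ inside $K$;
- $[u=0\text{ or }u=z=1]$ for each edge $uz$ with $u\in K$ and $z\in N$.

Every configuration of $I$ has positive probability. Given $I$, the probability of $x=1$ is $1/2$ if all variables of $N$ equal $1$, and is zero otherwise. Thus $P'(x=1)$ differs under $Q^0$ and $Q^1$. By continuity, it still differs when the zeros of the indicators are replaced by a small positive number. □

**Theorem 12** *The arcs of every correct scheme contain a feeding forest.*

Proof: Call a clique *served* if it is a host or can be reached from a host along admissible arcs of the scheme. We show that every $C$ is served, by downward induction on $|N(C)|$.

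Let $C$ be a non-host, and let $U=C_0,\dots,C_r=C$ be the path given by Lemma 11. Each $z\in N(C)$ lies in $U$, so the path in $G$ witnessing $z\in N(C)$ meets every $C_j$. Its initial segments show that $N(C)\subseteq N(C_j)$ for all $j$.

Let $j$ be the largest index such that $j=0$ or $N(C_j)\ne N(C)$. Then $C_j$ is served, either as a host or by induction. For $l>j$ we have $N(C_l)=N(C)\subseteq U$, so $C_{l-1}\to C_l$ is admissible by Lemma 5(c). Hence $C$ is served.

A breadth-first search from the set of hosts, along the admissible arcs of the scheme, now yields a feeding forest. □

It remains to find the lightest feeding forest. This is done once, at compilation.

**Algorithm 13**

*Input: $T$, its blocks and hosts, and the weights $w$.*

*Output: A feeding forest of minimum weight.*

1. *Compute the gates along the block forest, by Lemma 5(b) and (d).*
2. *Set $w(D,C)=\infty$ if $C$ is a host or $D\to C$ is not admissible.*
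3. *Root $T$ anywhere. For each $C$, from the leaves upward and with $D$ ranging over its children, compute*
$$\alpha(C)=\sum_D\gamma(D),$$
$$\beta(C)=\begin{cases}\alpha(C)&\text{if $C$ is a host},\\ \min_D\{\alpha(C)-\gamma(D)+\beta(D)+w(D,C)\}&\text{otherwise},\end{cases}$$
*where an empty minimum is $\infty$. If $C$ has a parent $E$, also compute*
$$\gamma(C)=\min\{\beta(C),\ \alpha(C)+w(E,C)\}.$$
4. *Trace back the choices attaining $\beta$ at the root, and return their arcs.*

**Theorem 14** *Algorithm 13 takes $O(n)$ set and arithmetic operations. With the forest it returns,* `UpdateBelief4` *has the minimum cost among all correct schemes. It also has the minimum number of messages, namely $n-m$.*

Proof: Consider choices of one incoming arc for each non-host, with no link used twice. By induction from the leaves, the three quantities have the following meanings.

- $\alpha(C)$ is the least weight of a choice for the proper descendants of $C$.
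- $\beta(C)$ is the least weight of a choice for the whole subtree of $C$, using only arcs within it.
- $\gamma(C)$ is the same with the arc from the parent also allowed.

Indeed, the subtrees of different children are independent, and a child that feeds $C$ cannot be fed by $C$. Every $\gamma(D)$ is finite, as the block forest shows, so the subtraction is legitimate. Each link is examined a constant number of times.

The algorithm thus returns a lightest feeding forest. Corollary 9 and Theorem 12 complete the proof. □

The gates also determine the best message sizes. Suppose that each marginal is required only to within $\ell_1$ distance $\varepsilon\le1/2$, and put $\lambda=\log_2(1/\varepsilon)$. Messages are now binary strings. Given what the receiver knows, the strings that may arrive at a step must form a prefix-free set, so that silence carries no free information. Constants in $O(\cdot)$ may depend on the structure, but not on $\varepsilon$.

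**Theorem 15** *In any deterministic scheme of accuracy $\varepsilon$, even one allowing messages between any two cliques, each non-host $C$ receives at least $(\sigma(\Gamma(C))-1)\lambda-O(1)$ bits in the worst case. Sending only gate marginals along a feeding forest attains all these bounds at once, to within $O(1)$.*

Proof: Along $D\to C$, send all but one entry of the marginal on $\Gamma(C)$, rounded down to $\lambda+O(1)$ bits. The receiver completes them to a distribution and multiplies by $P(C\mid\Gamma(C))$, defined arbitrarily on null configurations. By Theorem 6 this is exact apart from rounding. Neither marginalization nor multiplication by a conditional increases $\ell_1$ error, so the upper bound follows.

For the lower bound, let $g$ range over the functions of $\Gamma(C)$ with sum zero and $|g|\le1/2$. We construct instances in which $P_C$ is uniform and $P'_C=P_C(1+cg)$, for a constant $c>0$.

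If $\Gamma(C)\subseteq I$, then $\Gamma(C)$ lies in a linkage. Take $P$ uniform and $Q=P_I(1+g)$.

Otherwise, the second case of Lemma 5(d) occurs on the way to $C$ in the block forest. Let $D\to C'$ be the last arc where it does. Then $\Gamma(C)=C'\cap D$, and a simple path $y_0,\dots,y_r$ from $I$ to $D$ avoids $C'$. It also avoids $C$, since it could first enter $C$ only through $\Gamma(C)$. Take
$$P\propto(1+\chi_{y_r}g)\prod_{l=1}^r\big(1+\tfrac12\chi_{y_{l-1}}\chi_{y_l}\big),\qquad Q=P_I\big(1+\tfrac12\chi_{y_0}\big).$$
The first factor of $P$ is a table on $D$, so $P$ factorizes. Under $P$ the variable $y_0$ is uniform, so $Q$ is a distribution. Summing out $y_0,\dots,y_r$ in turn gives the required $P_C$ and $P'_C$.

In either case there are $\Omega(\varepsilon^{-(\sigma(\Gamma(C))-1)})$ instances whose targets are pairwise more than $2\varepsilon$ apart. The initial data of $C$ are the same in all of them, so $C$ must receive a different string in each. □

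## 6 Optimization over the Entire MSBN

Problem 2 transfers belief in one direction. At initialization, or after several agents have observed evidence, information must flow in all directions. Stored sepset and linkage tables can be absorbed into adjacent cliques, so both situations take the following form.

**Problem Statement 16** *Each of the $n_F$ cliques of an LJF $F$ holds a nonnegative table $\phi_C$, and their product is not identically zero. Give each clique its marginal of $P\propto\prod_C\phi_C$.*

Regard each linkage as a link between its two hosts. Multiple linkages then create cycles in $F$. The blocks show how to break them.

**Lemma 17** *Root the hypertree. In each non-root JT, remove the links given by Lemma 3 for the d-sepset with its parent. The remaining links and all the linkages form a single JT on the $n_F$ cliques.*

Proof: Start with the root JT. Add the other subnets, parents before children, one block at a time. By the hypertree property and Lemma 3, a block $T_i$ shares exactly $V_i\cap I=L_i$ with the part already built. Both hosts of $L_i$ contain this set. Joining two JTs by a link whose ends contain all their common variables gives a JT. □

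**Theorem 18** *Problem 16 can be solved with $2(n_F-1)$ messages, counting those through linkages. No correct scheme uses fewer, even if any two cliques may communicate.*

Proof: Propagate inward and outward on the JT of Lemma 17.

For the lower bound, note that every marginal depends on every table. To see this, let each table be the indicator that its variables are all $0$ or all $1$. Doubling one all-ones entry changes every marginal, and this persists when the zeros are made slightly positive.

So a chain of messages, in time order, must lead from each clique to each other clique. We finish with the gossip argument of Harary and Schwenk [12]. Consider the first moment when some clique has been reached from all others. Each of those $n_F-1$ cliques has already sent a message, and each must still receive one. □

Each agent finds its own blocks, and only linkage tables leave a subnet. No agent has to reveal its internal structure.

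We now count bits. Let the cliques be placed on $k$ processors, any two of which may communicate. Some processors may hold no clique. Table entries lie in a fixed interval $[1,\kappa]$ with $\kappa>1$. We use the usual log-linear coordinates [10, 13].

**Definition 19 (feature)** *A* **feature** *is the indicator of an assignment of nonzero states to a nonempty subset of a clique, called its scope. A clique* **holds** *a feature if it contains the scope. A processor holds the features of its cliques. If $k_f$ processors hold $f$, the* **redundancy** *of the placement is*
$$\rho=\sum_f(k_f-1).$$

A subset $S$ of a clique contains the scopes of $\sigma(S)-1$ features. Together with the constant function, these form a basis of the functions on $S$. Their expectations therefore determine $P_S$.

The next operation is variable elimination, arranged so that each feature can follow its own route. Fix an elimination order for the JT of Lemma 17. Let $M(v)$ be the set of later neighbors of $v$, and let $C(v)$ be a clique containing $v$ and $M(v)$. A feature *starts at* the earliest variable of its scope. If it starts at $v$, it is held by $C(v)$.

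**Operation 20 (CommunicateFeatures)** *For each feature $f$, choose a tree $\tau_f$ on the cliques holding it. Each clique expands $\ln\phi_C$ in features and drops the constant.*

*For each $v$ in order, do the following. For every $f$ starting at $v$, sum its coefficients along $\tau_f$ toward $C(v)$, obtaining $\theta_f$, and delete the summands. The clique $C(v)$ forms $\psi_v=\exp\sum_f\theta_f f$ over these features and stores $\psi_v/\sum_v\psi_v$. It adds the coefficients of $\ln\sum_v\psi_v$ to its own.*

*For each $v$ in reverse order, $C(v)$ multiplies its stored table by $P_{M(v)}$. It then broadcasts along $\tau_f$ the expectation of each $f$ starting at $v$.*

**Lemma 21** `CommunicateFeatures` *gives every clique its marginal, and sends two numbers over each edge of each $\tau_f$. For accuracy $\varepsilon$, it suffices to send $\lambda+O(1)$ bits per number.*

Proof: Just before $v$ is processed in the forward phase, the remaining coefficients describe, up to a constant, the logarithm of the marginal on $v$ and the later variables. This holds by induction, because $\psi_v$ collects all terms involving $v$. The stored table is therefore $P(v\mid M(v))$.

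In the reverse phase, each feature within $M(v)$ starts after $v$ and is held by $C(v)$. Its expectation has thus already arrived, so $P_{M(v)}$ is available. At the end, each clique knows the expectations of all its features.

The computation is a fixed composition of smooth maps on a compact set of inputs. The numbers sent are bounded, and rounding errors grow by at most a constant factor. □

For the lower bound we also allow shared random coins. A scheme is *$(\varepsilon,\eta)$-accurate* if, on every input, all marginals have $\ell_1$ error at most $\varepsilon$ with probability at least $1-\eta$.

**Theorem 22** *For every placement, a deterministic scheme of accuracy $\varepsilon$ sends at most $2\rho\lambda+O(1)$ bits between processors. Conversely, there is an input distribution, independent of the placement, under which every $(\varepsilon,\eta)$-accurate scheme sends in expectation at least*
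$$2\rho\lambda-O(1+\eta\lambda)$$
*bits between processors.*

The count $2(k_f-1)$ is familiar from all-reduce, in which every processor needs the sum of all inputs [14, 15, 16]. We claim nothing new about sums. Here the processors overlap only in part, none is asked for a sum, and each output depends nonlinearly on all tables. The proof uses standard entropy inequalities [17] and the rectangle property of protocols [18].

Proof: For the upper bound, choose each $\tau_f$ so that its cliques on any one processor form a subtree. Then $k_f-1$ of its edges join different processors, and Lemma 21 applies.

For the lower bound, let $d$ be the number of features, $q=\lceil1/\varepsilon\rceil$ and $a=(\ln\kappa)/d$. Put $\phi_C=\exp\sum_f\theta_{C,f}f$, summing over the features held by $C$. The coefficients are independent and uniform on $\{0,a/q,\dots,(q-1)a/q\}$. The claimed bound is affine in $\eta$. By averaging over the coins, we may therefore assume a deterministic scheme that fails with probability $\eta$ under this distribution. Write $\Delta=1+\eta\lambda$.

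We use the following random variables.

- $X_j$ is the input of processor $j$.
- $Y_j\in\mathbb R^d$ is the sum of the coefficient vectors of its cliques, $Y=(Y_1,\dots,Y_k)$, and $Z=\sum_jY_j$.
- $W_j$ consists of $X_j$ and all messages sent or received by $j$, and $W_{<j}=(W_1,\dots,W_{j-1})$.
- $\Pi$ consists of all messages, and $\Pi_j$ of those between $j$ and processors of smaller index.

Let $\mu(z)$ be the vector of feature expectations under the distribution proportional to $\exp\sum_f z_ff$. Its Jacobian is the covariance matrix of the features. This matrix is positive definite, because the features and the constant are linearly independent. By compactness, there is $c>0$ such that on $[0,n_Fa]^d$,
$$\langle z-z',\,\mu(z)-\mu(z')\rangle\ge c\|z-z'\|^2.\tag{1}$$

We use Fano's inequality in the following form. Suppose $\xi$ takes $q^{O(1)}$ values, and each value of $\omega$ leaves $O(1)$ possible values of $\xi$ among successful inputs. Then $H(\xi\mid\omega)=O(\Delta)$, as one sees by conditioning on success.

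*Step 1: bits bound shared information.* Let $b$ be the expected number of bits. By the chain rule and the prefix-free condition, $H(W_j)-H(X_j)$ is at most the expected number received by $j$. The inputs are independent and determine all messages, so $H(W_1,\dots,W_k)=\sum_jH(X_j)$. Hence
$$b\ge\sum_jH(W_j)-H(W_1,\dots,W_k)=\sum_j\mathrm I(W_j;W_{<j}).$$

Let $\mathcal S_j$ be the set of features held both by $j$ and by a processor of smaller index. Then $\sum_j|\mathcal S_j|=\rho$. Put $A_j=(\lfloor\mu_f(Z)/\varepsilon\rfloor)_{f\in\mathcal S_j}$.

Each of $W_j$ and $W_{<j}$ determines $\Pi_j$ and, on success, leaves $O(1)$ values for $A_j$. Apply the inequality $\mathrm I(\omega;\omega')\ge H(\xi)-H(\xi\mid\omega)-H(\xi\mid\omega')$ with $\xi=(A_j,\Pi_j)$. Since $A_j$ is a function of $Z$, we obtain
$$b\ge\sum_j\big(H(A_j)+H(\Pi_j\mid Z)\big)-O(\Delta)\ge\sum_jH(A_j)+H(\Pi\mid Z)-O(\Delta).\tag{2}$$

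*Step 2: the first term.* The coordinates of $Z$ are independent, and each takes any given value with probability at most $1/q$. By (1), distinct values of $Z$ have images under $\mu$ at distance at least $ca/q$.

Fixing $A_j$ confines the image to a box with $|\mathcal S_j|$ sides of length $\varepsilon$ and the others of length $1$. Such a box contains $O(q^{d-|\mathcal S_j|})$ images. Each value of $A_j$ thus has probability $O(q^{-|\mathcal S_j|})$, and
$$\sum_jH(A_j)\ge\rho\lambda-O(1).\tag{3}$$

*Step 3: the second term.* The vector $Y$ has $\sum_fk_f=d+\rho$ independent nonconstant coordinates, each of entropy at least $\log_2q$. Also $H(Z)\le d\log_2(n_Fq)$. Therefore $H(Y\mid Z)\ge\rho\lambda-O(1)$.

Let $Y_j^0$ be the part of $Y_j$ on features held only by $j$. It is a function of $Z$. Let $X_{-j}$ denote the inputs of the other processors. The inputs that produce a given $\Pi$ form a product set, since each message then constrains only its sender's input. So $X_j$ and $X_{-j}$ are independent given $\Pi$, and
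$$H(Y\mid Z,\Pi)\le\sum_jH(Y_j\mid Y_j^0,\Pi)=\sum_jH(Y_j\mid Y_j^0,\Pi,X_{-j}).$$

Take two successful inputs that agree on $Y_j^0$, $\Pi$ and $X_{-j}$. Let $z,z'$ be their values of $Z$. Then $z-z'$ is the difference of their values of $Y_j$, and it is supported on features that some other processor holds. The other processors give the same outputs on both inputs, so $|\mu_f(z)-\mu_f(z')|\le2\varepsilon$ on this support. By (1),
$$c\|z-z'\|^2\le2\varepsilon\sqrt d\,\|z-z'\|.$$
Thus $\|z-z'\|=O(\varepsilon)$, which leaves $O(1)$ grid values for $Y_j$. Fano's inequality gives $H(Y\mid Z,\Pi)=O(\Delta)$, and so
$$H(\Pi\mid Z)\ge H(Y\mid Z)-H(Y\mid Z,\Pi)\ge\rho\lambda-O(\Delta).\tag{4}$$
Substituting (3) and (4) into (2) proves the theorem. □

The design in [1] gives inter-subnet traffic priority over local work. Theorem 22 yields the optimum for all prices with this priority. For a d-sepset $I$ whose linkage tree has sepsets $R_1,\dots,R_{m-1}$, put
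$$\delta(I)=\sum_{i=1}^m\sigma(L_i)-\sum_{i=1}^{m-1}\sigma(R_i)-1.$$
This is the number of features whose scope lies in a linkage, because the linkages containing a given scope form a subtree.

**Corollary 23** *Let a bit cost $w_e\ge0$ on a JT link $e$ with sepset $S_e$, and $w_I$ on each linkage of a hyperlink $I$. Assume that every $w_I$ is at least every $w_e$. Among deterministic schemes of accuracy $\varepsilon$ using these channels, the minimum worst-case cost is*
$$2\lambda\Big(\sum_e w_e\,(\sigma(S_e)-1)+\sum_I w_I\,\delta(I)\Big)+O(1).$$
*A single scheme attains it for all such prices.*

Proof: Let $\tau_f$ consist of all JT links whose sepsets contain the scope of $f$, and one linkage containing the scope from each hyperlink that has one. Within a subnet, the cliques holding $f$ form a subtree. By Lemma 17, the subnets holding $f$ are connected through such linkages. As the hypertree has no cycle, $\tau_f$ is a tree. Lemma 21 now gives the stated cost.

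For $t\ge0$, place cliques on the same processor when they are connected by channels of price at most $t$. Either all processors are subtrees of individual JTs, or all are unions of whole subnets forming subtrees of the hypertree. In both cases, the channels between processors are exactly those of price above $t$, and each processor holding $f$ meets $\tau_f$ in a subtree. The redundancy is therefore
$$\rho_t=\sum_{w_e>t}(\sigma(S_e)-1)+\sum_{w_I>t}\delta(I).$$
By Theorem 22, these channels carry at least $2\rho_t\lambda-O(1)$ bits in expectation, under one input distribution for all $t$. Only finitely many placements occur. Integrating from $0$ to the largest price gives the lower bound. □

## 7 Comparison with Earlier Versions

The table counts the passes in the receiving JT for one instance of Problem 2. The host tree has $h$ cliques, and its longest path has $\ell$ links.

| Operation | Passes |
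|---|---|
| `UpdateBelief` [2] | $m(n-1)$ |
| `UpdateBelief2` [1] | $(m-1)(h-1)+(n-1)$ |
| `UpdateBelief3` [1] | $2(h-1)-\ell+(n-1)$ |
| Two propagations [4] | $2(n-1)$ |
| The same, collecting only on the host tree | $(h-1)+(n-1)$ |
| `UpdateBelief4` | $n-m$ |
| Lower bound for every correct scheme | $n-m$ |

For $m\ge2$, the new count is strictly below all the earlier ones. This remains true if each sepset reset is charged as a pass, since the total is then $n-1$. In the weighted example of [1], the optimal tour costs 47, while `UpdateBelief4` makes no pass between hosts. Theorem 14 also covers direction-dependent weights, which [1] mentions but does not treat.

The operation of [4] applies as well when the receiver holds evidence that the sender has not seen. That case lies outside Problem 2 and is covered by Section 6. The linkage tables of [4] are conditional tables, with $\delta(I)$ free entries in total. Corollary 23 shows that this inter-subnet traffic cannot be reduced, and attains it while sending only one sepset's worth of numbers each way on every local link.

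Our lower bounds concern methods that work for all tables on the given structure. They leave room for savings from special numerical structure or from sharing arithmetic between passes. The bit bounds are sharp as $\varepsilon\to0$ for a fixed structure. `CommunicateFeatures` needs positive tables, whereas `UpdateBelief4` and the propagation of Theorem 18 allow zeros.

## References

[1] Y. Xiang. Optimization of inter-subnet belief updating in multiply sectioned Bayesian networks. *UAI*, 1995. arXiv:1302.4991.

[2] Y. Xiang, D. Poole and M. P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence* 9:171–220, 1993.

[3] Y. Xiang. A probabilistic framework for cooperative multi-agent distributed interpretation and optimization of communication. *Artificial Intelligence* 87:295–342, 1996.

[4] Y. Xiang. Belief updating in multiply sectioned Bayesian networks without repeated local propagations. *International Journal of Approximate Reasoning* 23:1–21, 2000.

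[5] Y. Xiang and F. V. Jensen. Inference in multiply sectioned Bayesian networks with extended Shafer-Shenoy and lazy propagation. *UAI*, 1999. arXiv:1301.6749.

[6] K. H. Jin and D. Wu. Optimizing local computation for cooperative probabilistic reasoning. *FLAIRS*, 2011.

[7] F. V. Jensen and F. Jensen. Optimal junction trees. *UAI*, 1994. arXiv:1302.6823.

[8] M. Langberg, S. Li, S. V. Mani Jayaraman and A. Rudra. Topology dependent bounds for FAQs. *PODS*, 2019. arXiv:2003.05575.

[9] F. V. Jensen, S. L. Lauritzen and K. G. Olesen. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly* 4:269–282, 1990.

[10] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[11] S. Asmussen and D. Edwards. Collapsibility and response variables in contingency tables. *Biometrika* 70:567–578, 1983.

[12] F. Harary and A. J. Schwenk. The communication problem on graphs and digraphs. *Journal of the Franklin Institute* 297:491–495, 1974.

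[13] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1:1–305, 2008.

[14] Y. Zhou and H. Sun. On the computation rate of all-reduce. arXiv:2602.22482.

[15] H. Sun. The capacity of interactive secure summation. arXiv:2610.29954.

[16] *A theory of collective communications*. arXiv:2612.45381.

[17] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[18] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
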